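# A sharp square-root law for the duality gap of nearly degenerate Celis-Dennis-Tapia problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Celis-Dennis-Tapia (CDT) problem* asks for the minimum of a quadratic function over the intersection of the unit ball with an ellipsoid. Under Slater's condition, Bomze and Overton proved that there is no duality gap if the two boundaries are tangent at a global minimizer. We determine what remains of this when they cross there at a small angle $\theta$. If $-\lambda<0$ is the smallest eigenvalue of the Hessian of the objective, the gap is at most $8\lambda\sqrt\theta$, in every dimension and for every ellipsoid. Over ellipsoids of eccentricity at most $e$, its worst case is $(e/2+o(1))\lambda\sqrt\theta$ as $\theta\to0$. The copositivity condition of Bomze and Overton can hold only when the gap is $O(\lambda\theta^2)$, and neither SOC-RLT nor Kronecker constraints improve the exponent $1/2$. If a point of tangency is an $\varepsilon$-optimal Karush-Kuhn-Tucker point, the gap is at most $5\lambda^{2/3}\varepsilon^{1/3}$, and this exponent is also sharp.

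**Key words:** Trust region problem, duality gap, degeneracy, copositive matrices, semidefinite relaxation

## 1 Introduction

The CDT problem [CDT85] is a trust region problem with a second ellipsoidal constraint. It can be solved to any accuracy in polynomial time [Bie16], but the Hessian of the Lagrangian need not be positive semidefinite (psd) at a global minimizer [Yua90], and there can be a duality gap. Ai and Zhang [AZ09] characterized the instances with a gap, and stronger relaxations were developed in [BA13, YB16, Ans17, Bur23, BA26].

Bomze and Overton [BO15] narrowed this "difficulty gap" in two ways. They showed that a Karush-Kuhn-Tucker (KKT) point is globally optimal if the Hessian is copositive on the tangent cone. They also showed that a *degenerate* global minimizer, one where both constraints bind and have parallel gradients, always has a multiplier pair with psd Hessian. So there is no duality gap in that case.

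Exact tangency is exceptional, and our objective is to find out how far the second result extends to near-tangency. Convexifying the objective bounds the gap, but that bound does not depend on the angle. The stability theory of [CAPT22] gives conditions under which a zero gap persists under perturbation, whereas here it does not persist. We know of no earlier bound on the gap that tends to zero with the angle at a minimizer.

We use the standard form

$$z^*=\min\{f(x): r(x)\le0,\ s(x)\le0\},\tag{1}$$

where $x\in\mathbb R^n$ and

$$f(x)=\tfrac12x^\top Qx+q^\top x,\qquad r(x)=\tfrac12(\|x\|^2-1),\qquad s(x)=\tfrac12(\|A^\top x-a\|^2-1).$$

Throughout, $A$ has full row rank, Slater's condition holds, and $\lambda:=-\lambda_{\min}(Q)>0$. The *eccentricity* of the ellipsoid is

$$\big(1-\lambda_{\min}(AA^\top)/\lambda_{\max}(AA^\top)\big)^{1/2}.$$

The Lagrangian $L(x;u,v)=f(x)+ur(x)+vs(x)$ has Hessian $H(u,v)=Q+uI+vAA^\top$. We put $\Theta(u,v)=\inf_xL(x;u,v)$ and $z_D^*=\sup_{u,v\ge0}\Theta(u,v)$. Multiplying $s$ by a positive constant changes neither $z^*$ nor $z_D^*$.

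As in [BO15], we consider points $\bar x$ of the set $B=\{x:r(x)=s(x)=0\}$. The constraint gradients there are $\bar x$ and $\bar y=\nabla s(\bar x)\ne0$, and the angle $\theta$ between them is called the *angle at $\bar x$*. The degenerate case is $\theta=0$.

For $0<e\le1$, let $G_e(\theta)$ be the supremum of $(z^*-z_D^*)/\lambda$ over all instances, in all dimensions, that have eccentricity at most $e$ and a global minimizer in $B$ with angle at most $\theta$. Taking $e=1$ imposes no restriction on the ellipsoid. Our main result, proved in Theorems 2.4 and 3.1, is

$$\lim_{\theta\downarrow0}\frac{G_e(\theta)}{\sqrt\theta}=\frac e2 .\tag{2}$$

Section 2 contains the upper bounds, including a non-asymptotic one that holds at every KKT point in $B$. Section 3 contains the matching examples.

## 2 Bounds near degeneracy

### 2.1 Lagrangian duality

We need two standard consequences of Slater's condition; see [NWY00, PT07].

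- **(D1)** The supremum $z_D^*$ is attained. It equals the minimum of the semidefinite relaxation of (1), in which $xx^\top$ is replaced by a matrix variable $W\succeq xx^\top$.
- **(D2)** For each $v\ge0$ we have $\min\{f+vs:r\le0\}=\max_{u\ge0}\Theta(u,v)$. The same holds with the constraints exchanged.

The following lemma is a version of the structure found in [AZ09]. We include a short proof.

**Lemma 2.1** *Suppose $z_D^*<z^*$, let $(u,v)$ be dual optimal, and put $P=L(\cdot\,;u,v)-z_D^*$. Then $P\ge0$, and $P$ vanishes on a line through two points $x_1,x_2$ with*

$$s(x_1)<r(x_1)=0,\qquad r(x_2)<s(x_2)=0.$$

*Moreover, $0<u\le\lambda$ and $v>0$.*

**Proof.** By (D2), the function $\psi(w)=\min\{f+ws:r\le0\}$ has its maximum $z_D^*$ over $w\ge0$ at $v$. For $w>v$, a minimizer $x(w)$ defining $\psi(w)$ satisfies

$$f(x(w))+ws(x(w))\le\psi(v)\le f(x(w))+vs(x(w)),$$

so it is feasible for (1). Let $x_1$ be a limit point as $w\downarrow v$. Then $f(x_1)+vs(x_1)=z_D^*$, whence $0\le P(x_1)=ur(x_1)\le0$. Also $-vs(x_1)=f(x_1)-z_D^*>0$, so $v>0$ and $s(x_1)<0$.

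Exchanging the constraints gives a feasible $x_2$ with $P(x_2)=vs(x_2)=0$, and shows that $u>0$ and $r(x_2)<0$. Hence $r(x_1)=s(x_2)=0$. The nonnegative quadratic $P$ vanishes on the line through its zeros $x_1\ne x_2$. Thus $H(u,v)$ is singular, which forces $u\le\lambda$. □

### 2.2 The reach of copositivity

A symmetric matrix is *$\Gamma$-copositive* if its quadratic form is nonnegative on the cone $\Gamma$. The tangent cone at $\bar x\in B$ is

$$\Gamma(\bar x)=\{d:\bar x^\top d\le0,\ \bar y^\top d\le0\}.$$

In the degenerate case this is a half-space, and the proof in [BO15] uses Yuan's lemma [Yua90]. Say that *Yuan's lemma holds on $\Gamma$* if any two quadratic forms whose maximum is nonnegative on $\Gamma$ have a convex combination that is nonnegative on $\Gamma$. Yuan proved this for $\Gamma=\mathbb R^n$. Remark 2.1 of [BO15] raises the question of cones for which $\Gamma\cup-\Gamma$ is not a subspace. The answer is negative, so that lemma is unavailable on $\Gamma(\bar x)$ for every $\theta>0$. Evaluating the forms at two points, as below, goes back to [CMS95].

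**Theorem 2.1** *Yuan's lemma holds on a nonempty cone $\Gamma$ if and only if the closure $K$ of $\Gamma\cup-\Gamma$ is a linear subspace.*

**Proof.** The lemma holds on $\Gamma$ exactly when it holds on $K$, which gives sufficiency. If $K$ is not a subspace, it contains two vectors whose sum is outside $K$. They are linearly independent, so we may take them to be the coordinate vectors $e_1,e_2$. For $\delta>0$, put

$$C_\pm(d)=-\delta(d_1+d_2)^2\pm(d_1^2-d_2^2)+\sum_{i\ge3}d_i^2 .$$

If both forms are negative at $d$, we can scale $d$ so that $d_1+d_2=2$. Then $|d_1-d_2|<2\delta$ and $\sum_{i\ge3}d_i^2<4\delta$. For small $\delta$, this puts $d$ so close to $e_1+e_2$ that $d\notin K$. Hence $\max\{C_+,C_-\}\ge0$ on $K$. But every convex combination $C$ has $C(e_1)+C(e_2)=-2\delta$. □

Next we show that, near degeneracy, the copositivity condition of [BO15, Thm. 2.3] covers only instances whose gap is very small.

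**Theorem 2.2** *Let $\bar x\in B$ be a KKT point with multipliers $(\bar u,\bar v)$ and angle $\theta\le\pi/2$. If $H(\bar u,\bar v)$ is $\Gamma(\bar x)$-copositive, then $z^*-z_D^*\le2\lambda\sin^2\theta$.*

**Proof.** We have $L(\bar x+d;\bar u,\bar v)=f(\bar x)+\frac12d^\top H(\bar u,\bar v)d$. Suppose $\bar x+d$ is in the unit ball, so that $\|d\|^2\le-2\bar x^\top d$. If $\bar y^\top d\le0$, the quadratic term is nonnegative. Otherwise, splitting $\bar x$ into components along and orthogonal to $\bar y$ gives $-\bar x^\top d\le\|d\|\sin\theta$. Then $\|d\|\le2\sin\theta$, and the quadratic term is at least $-2\lambda\sin^2\theta$. Since $f+\bar vs\ge L(\cdot\,;\bar u,\bar v)$ on the ball, (D2) gives $z_D^*\ge f(\bar x)-2\lambda\sin^2\theta$. □

### 2.3 A bound at every KKT point in $B$

The next theorem makes no copositivity assumption. For $\theta=\varepsilon=0$ it recovers the absence of a gap in [BO15, Thm. 2.5].

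**Theorem 2.3** *Let $\bar x\in B$ be a KKT point with angle $\theta$, and let $\varepsilon=f(\bar x)-z^*$. Then*

$$z^*-z_D^*\ \le\ f(\bar x)-z_D^*\ \le\ 8\lambda\sqrt\theta+5\lambda^{2/3}\varepsilon^{1/3}.\tag{3}$$

To prepare the proof, put

$$\alpha(d)=-\bar x^\top d,\qquad \beta(d)=-\bar y^\top d/\|\bar y\|,\qquad S=AA^\top/\|\bar y\|.$$

Then $|\alpha(d)-\beta(d)|\le\theta\|d\|$, and $\bar x+d$ is feasible exactly when $\|d\|^2\le2\alpha(d)$ and $d^\top Sd\le2\beta(d)$. After rescaling $\bar v$, the KKT condition reads

$$\nabla f(\bar x)^\top d=\bar u\alpha(d)+\bar v\beta(d),\qquad \bar u,\bar v\ge0 .$$

Let $\mu=\bar u+\bar v$, and define the norm $\|d\|_*=\max\{\|d\|,(d^\top Sd)^{1/2}\}$. We first estimate the curvature of $f$ along rays that are not too close to tangent, in the spirit of the extremal increments of [BO15].

**Lemma 2.2** *Let $\gamma\in\{\alpha,\beta\}$ and $\eta>\theta$. If $|\gamma(d)|\ge\eta\|d\|_*$, then*

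$$d^\top Qd\ge-\kappa\|d\|_*^2,\qquad\text{where }\ \kappa=\frac{\mu\eta}{\eta-\theta}+\frac{\varepsilon}{2(\eta-\theta)^2}.$$

**Proof.** We may assume $\gamma(d)>0$. Let $a_-\le a_+$ be the two numbers $\alpha(d),\beta(d)$. Then $a_-\ge(\eta-\theta)\|d\|_*$ and $a_+/a_-\le\eta/(\eta-\theta)$. The point $\bar x+td$ is feasible for $t=2a_-/\|d\|_*^2$, so

$$-\varepsilon\le t\mu a_++\tfrac12t^2d^\top Qd .$$

Dividing by $t^2/2$ gives the claim. □

**Proof of Theorem 2.3.** Scale $f$ so that $\lambda=1$, and assume $\Delta:=f(\bar x)-z_D^*>0$. By (D1), written in the variable $d=x-\bar x$, there are $m$ and $W\succeq mm^\top$ with

$$\operatorname{tr}W\le2\alpha(m),\qquad\operatorname{tr}SW\le2\beta(m),\qquad-\Delta=\bar u\alpha(m)+\bar v\beta(m)+\tfrac12\operatorname{tr}QW .$$

Let $\gamma$ be the one of $\alpha,\beta$ that is larger at $m$, and write $\gamma(m)=R^2/2$ with $R>0$. Then $\|m\|_*\le R$, and $\gamma(m)\le\|m\|$ gives $R\le2$. With $w=-\operatorname{tr}QW$, we have

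$$2\Delta\le w\le R^2,\qquad 2\Delta\le w-\mu(R^2-2\theta R),\qquad m^\top Qm\le R^2-w.\tag{4}$$

The last inequality follows from $\operatorname{tr}Q(W-mm^\top)\ge-\operatorname{tr}W$.

For $\zeta>0$, put $\eta=\zeta R/2$ and $\delta=\theta/\eta$. We claim that

$$\Delta\le(\zeta+\delta)R^2+\varepsilon/\zeta^2 .\tag{5}$$

By (4), we may assume $\zeta<1$ and $\delta<1$.

The rank-one decomposition of Sturm and Zhang [SZ03] gives $W=\sum_id_id_i^\top$, with at most $n$ terms, such that the numbers $d_i^\top(I-S)d_i$ are all nonnegative or all nonpositive. Consequently,

$$\sum_i\|d_i\|_*^2=\max\{\operatorname{tr}W,\operatorname{tr}SW\}\le R^2 .$$

We move each $d_i$ by a random multiple $t_im$ so that Lemma 2.2 applies. If $|\gamma(d_i)|\ge\eta\|d_i\|_*$, let $t_i=0$. Otherwise let $t_i$ have mean zero and take the two values

$$t_\pm=\frac{\pm\eta\|d_i\|_*-\gamma(d_i)}{(1-\zeta)R^2/2}.$$

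Since $\gamma(m)-\eta\|m\|_*\ge(1-\zeta)R^2/2$, the triangle inequality gives $\pm\gamma(d_i+t_\pm m)\ge\eta\|d_i+t_\pm m\|_*$. The variance is $|t_+t_-|$. In both cases, therefore,

$$\mathbb E\,t_i^2\le\frac{\zeta^2\|d_i\|_*^2}{(1-\zeta)^2R^2},\qquad \mathbb E\,\|d_i+t_im\|_*^2\le\frac{\|d_i\|_*^2}{(1-\zeta)^2}.$$

Apply Lemma 2.2 to $d_i+t_im$, take expectations and sum over $i$. Using (4), we get

$$-w+\frac{\zeta^2}{(1-\zeta)^2}(R^2-w)\ge-\frac{\kappa R^2}{(1-\zeta)^2}.$$

Thus $\kappa R^2\ge w-2\zeta(1-\zeta)w-\zeta^2R^2\ge w-2\zeta R^2$. Multiplication by $(1-\delta)^2$ yields

$$(1-\delta)\mu R^2+2\varepsilon/\zeta^2\ge w-2(\zeta+\delta)R^2 .$$

As $2\theta R=\zeta\delta R^2\le\delta R^2$, (4) also gives $2\Delta\le w-(1-\delta)\mu R^2$. This proves (5).

Since $R\le2$, it follows that

$$\Delta\le4\zeta+4\theta/\zeta+\varepsilon/\zeta^2\qquad\text{for all }\zeta>0.\tag{6}$$

Take $\zeta=\sqrt\theta+\varepsilon^{1/3}$, or let $\zeta\downarrow0$ if this number is zero. □

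**Remark 2.1** The proof tests at most $2n$ feasible points, all computed from a solution of the relaxation. Taking $\theta=0$ and $\zeta=\Delta/6$ in (6) shows that, at a degenerate KKT point with $f(\bar x)>z_D^*$, one of them improves on $\bar x$ by at least $(f(\bar x)-z_D^*)^3/(108\lambda^2)$.

### 2.4 The sharp constant

We have not optimized the constants in (3). The exact asymptotic constant at a global minimizer requires a finer argument.

**Theorem 2.4** *For $0<e\le1$, we have $\limsup_{\theta\downarrow0}G_e(\theta)/\sqrt\theta\le e/2$.*

**Proof.** Suppose not. Then there is a sequence of instances with $\lambda=1$, eccentricity at most $e$, and global minimizers $\bar x\in B$ of angle at most $\theta\downarrow0$, whose gaps $\Delta$ satisfy $\liminf\Delta^2/\theta>e^2/4$. All asymptotic notation refers to this sequence.

*Step 1: reduction to a plane.* Take $u,v,P,x_1,x_2$ from Lemma 2.1. Since $P(\bar x)=\Delta>0$, the points $\bar x,x_1,x_2$ span a plane. It meets the unit ball in a disc of radius $b\le1$, and

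$$\Delta\le f(x_2)-z_D^*=-ur(x_2)\le b^2/2 .$$

In particular, $\theta/b\to0$.

Choose orthogonal coordinates $(X,Y)$ in this plane, with origin $\bar x$, unit of length $b$, and the center of the disc at $(0,1)$. Subtract $z_D^*$ from $f$, divide $f$, $r$ and $\Delta$ by $b^2$, and rescale $s$ and its multipliers. Keeping the same letters, we obtain

$$\begin{aligned}-2r&=2Y-X^2-Y^2,\\ -2s&=2(Y+\tau X)-p(X,Y),\\ f&=\Delta\big(1-\tfrac12(n_1X+n_0Y)\big)^2-ur-vs.\end{aligned}\tag{7}$$

The last formula holds because $P$ is nonnegative and vanishes on a line. The form

$$p(X,Y)=p_2X^2-2kXY+p_0Y^2$$

is a positive multiple of a restriction of $AA^\top$.

The unit normals at $\bar x$ differ by at most $\theta$, and the first has a projection of length $b$ onto the plane. Hence $|\tau|\le\vartheta:=\theta/(b-\theta)$. For the rescaled $\Delta$ we have

$$\vartheta\to0,\qquad\liminf\Delta^2/\vartheta>e^2/4,\qquad\text{and so}\quad\vartheta=O(\Delta^2).\tag{8}$$

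On the feasible set, $f\ge\Delta$. The KKT conditions at the origin give $\bar u,\bar v\ge0$ with

$$\Delta n_0=u-\bar u+v-\bar v,\qquad\Delta n_1=(v-\bar v)\tau .\tag{9}$$

Finally, $Q\succeq-I$ gives

$$v\,p(X,Y)\le(1-u)(X^2+Y^2)+\tfrac12\Delta(n_1X+n_0Y)^2\quad\text{for all }(X,Y).\tag{10}$$

*Step 2: the boundary of the feasible set.* For $1+\tau\xi>0$, define

$$\rho_1=1+\xi^2,\qquad\rho_2=\frac{p(\xi,1)}{1+\tau\xi},\qquad\rho=\max\{\rho_1,\rho_2\},\qquad N=n_0+n_1\xi .$$

The function $\rho$ is convex. The boundary points other than the origin are $(2/\rho)(\xi,1)$, and at these points $f\ge\Delta$ becomes

$$2u(\rho-\rho_1)+2v(1+\tau\xi)(\rho-\rho_2)\ge\Delta N(2\rho-N).\tag{11}$$

Let $\xi_1,\xi_2$ correspond to $x_1,x_2$. Then $N=\rho_1>\rho_2$ at $\xi_1$, and $N=\rho_2>\rho_1$ at $\xi_2$. Reversing the $X$-axis if necessary, assume $\xi_2<\xi_1$. By convexity, $\rho\le N$ on $[\xi_2,\xi_1]$ and $\rho\ge N$ outside it.

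There is $\xi_3\in(\xi_2,\xi_1)$ at which $\rho_1=\rho_2$, and there (11) gives

$$N(\xi_3)\ge2\rho(\xi_3)\ge2.\tag{12}$$

Let $J$ be the interval on which $1+\tau\xi>0$ and $N>0$. On $J\setminus(\xi_2,\xi_1)$ the right side of (11) is positive, so $\rho_1\ne\rho_2$. Hence

$$\rho_1>\rho_2\ \text{ on }J\cap[\xi_1,\infty),\qquad\rho_2>\rho_1\ \text{ on }J\cap(-\infty,\xi_2].\tag{13}$$

*Step 3: preliminary estimates.* Write $x_2=(X_2,Y_2)$. We have $\Delta\le-ur(x_2)\le uY_2$, so $\xi_2^2\le N(\xi_2)=2/Y_2\le2/\Delta$. By (8), $\tau\xi_2\to0$. Evaluating (10) at $(X_2,Y_2)$ gives

$$2vY_2(1+\tau\xi_2)\le2(1-u)Y_2+2\Delta\le2Y_2,$$

so $v=O(1)$. By (9),

$$u-\bar u+(v-\bar v)(1+\tau\xi_2)=\Delta N(\xi_2)>0 .$$

Thus $\bar v=O(1)$, and $n_1=O(\vartheta/\Delta)=O(\sqrt\vartheta)$.

On $[\xi_2,\xi_1]$ we have $1+\xi^2\le N$. It follows that $N=(1+o(1))n_0$ and $\xi=O(\sqrt{n_0})$ on this interval. Together with (9) and (12), this gives

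$$2-o(1)\le n_0=O(1/\Delta),\qquad0\le\bar v\le u+v.\tag{14}$$

Now consider the two points $\xi=\pm\vartheta^{-1/4}\sqrt{n_0}$. At both, $\tau\xi=O(\vartheta^{1/2})$ and $N/n_0=1+O(\vartheta^{1/4})$. They therefore lie in $J$, on opposite sides of $[\xi_2,\xi_1]$. Since $\sqrt p$ is a norm,

$$\Big|\sqrt{p(\xi,1)}-\sqrt{p_2}\,|\xi-\xi_3|\Big|\le\sqrt{p(\xi_3,1)}=O(\sqrt{n_0})\quad\text{for every }\xi.\tag{15}$$

At both points, then, $\sqrt{\rho_2/\rho_1}=(1+o(1))\sqrt{p_2}+o(1)$. By (13), this ratio is below one at one point and above one at the other. Hence $p_2\to1$, and the ratio tends to one at both points. Dividing (11) by $\rho$ at either point now shows that

$$D:=2\Delta n_0\to0 .$$

Also, (15) at $\xi=0$ gives $p_0=O(n_0)$, so $k^2\le p_0p_2=O(n_0)$.

*Step 4: magnification at the minimizer.* Put

$$\omega(\xi)=\frac{(1+\tau\xi)(\rho_1-\rho_2)}{\rho_1}=1-p_2+\tau\xi+\frac{2k\xi+p_2-p_0}{1+\xi^2}$$

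and

$$h=\frac{1-p_2}{D},\qquad K=\frac{2k}{\sqrt{n_0}},\qquad T=\frac{\tau\sqrt{n_0}}{D^2}.$$

The numbers $K$ and $T$ are bounded, by Step 3 and (8). For fixed $y\ne0$, the point $\xi=y\sqrt{n_0}/D$ eventually lies outside $[\xi_2,\xi_1]$, and it satisfies

$$\tau\xi\to0,\qquad\frac N\rho\to0,\qquad\frac N{n_0}=1+2(v-\bar v)Ty,\qquad\frac\omega D=h+\frac Ky+Ty+o(1).$$

For small fixed $|y|$ this point is in $J$, so $\omega$ has the sign of $y$ by (13). Using both signs of $y$ shows that $h$ is bounded.

Pass to a subsequence on which $h,K,T,u,v,\bar v$ converge. For the rest of this step, these letters denote the limits. Divide (11) by $\rho D$ and use (13). For $y>0$ we obtain

$$\begin{aligned}2v\,(h+K/y+Ty)&\ge1+2(v-\bar v)Ty,\\ 2u\,(-h+K/y+Ty)&\ge1-2(v-\bar v)Ty,\end{aligned}\tag{16}$$

each inequality being valid whenever its right side is positive. Letting $y\downarrow0$ shows that $u,v,K>0$. At least one right side is positive for all $y>0$, so $T\ge0$.

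We claim that $16uvKT\ge1$. If not, take $y=4vK$ in the first inequality and $y=4uK$ in the second. By (14), both right sides are at least $1-8uvKT>0$, so these choices are allowed. They give

$$2vh+8v\bar vKT\ge\tfrac12,\qquad-2uh+8u(u+v-\bar v)KT\ge\tfrac12 .$$

Adding $u$ times the first to $v$ times the second yields $16uvKT\ge1$ after all.

*Step 5: conclusion.* Since $KT=2k\tau/D^2$, along the subsequence we have

$$4\Delta^2n_0^2=D^2\le(32+o(1))\,uv|k|\,\vartheta.\tag{17}$$

The right side is $O(\sqrt{n_0}\,\Delta^2)$, so $n_0$ is bounded. Also $\Delta\to0$, because $D\to0$.

Let $p_-\le p_+$ be the eigenvalues of $p$. Then (10) gives $u+vp_+\le1+o(1)$, and the eccentricity bound gives $2|k|\le p_+-p_-\le e^2p_+$. Therefore

$$8uv|k|\le4e^2uvp_+\le e^2(u+vp_+)^2\le e^2+o(1).$$

With $n_0\ge2-o(1)$, (17) becomes $16\Delta^2\le(4e^2+o(1))\vartheta$. This contradicts (8). □

## 3 Examples attaining the bounds

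### 3.1 Nearly osculating ellipses

In their study of local optimality, Bomze and Overton single out a circle that osculates an ellipse at a point other than an apex [BO15, Fig. 1]. Perturbations of that configuration turn out to be extremal for the duality gap.

Let $n=2$. Write $X$ for the first coordinate of $x$, and $Y$ for the second coordinate plus one. Then $r=\frac12(X^2+Y^2)-Y$, and $\bar x=(0,-1)^\top$ has $X=Y=0$. For $0<k<1$, $\tau\ge0$ and $c>0$, define

$$\begin{aligned}s&=r-X(\tau+kY),\\ f&=-(2+k)\,r+(1+k)\tau X+kXY-cX^2 .\end{aligned}\tag{18}$$

The Hessian of $s$ has eigenvalues $1\pm k$, and $x=0$ is strictly feasible. So (18) is an instance of (1), up to a positive factor in $s$ and an additive constant in $f$. Its eccentricity is $e=\sqrt{2k/(1+k)}$, which takes every value in $(0,1)$, and

$$\lambda=2+k+c+\sqrt{c^2+k^2}\le2(1+k+c).\tag{19}$$

The point $\bar x$ lies in $B$, has angle $\theta=\arctan\tau$, and satisfies $f(\bar x)=0$. It is a KKT point with multipliers $(1,1+k)$.

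**Theorem 3.1** *Every instance (18) has $z_D^*\le-c$. Moreover:*

*(a) If $\tau>0$ and $c=\sqrt{2k(1+k)\tau}$, then $\bar x$ is a global minimizer and*

$$\frac{z^*-z_D^*}{\lambda}\ge\frac{e\sqrt{\tan\theta}}{2\,(1+e\sqrt{\tan\theta})}.$$

*Consequently, (2) holds for all $0<e\le1$.*

*(b) If $\tau=0$, then $\bar x$ is degenerate, and $\varepsilon=f(\bar x)-z^*$ satisfies*

$$\varepsilon\le\frac{16c^3}{27k^2},\qquad z^*-z_D^*\ge c-\varepsilon .$$

*Consequently, the exponent $1/3$ in (3) cannot be increased.*

**Proof.** Average over the two points $x=(\pm1,0)^\top$. The averages of $r$ and $s$ are zero, and that of $f$ is $-c$. Hence $\Theta(u,v)\le-c$ for all $(u,v)$.

Every feasible point has $r\le0$, and so $Y\ge X^2/2$. For $X\ge0$, this gives

$$f\ge X\big((1+k)\tau-cX+\tfrac12kX^2\big).\tag{20}$$

For $X<0$, the constraint $s\le0$ gives $-r\ge|X|(\tau+kY)$, and hence

$$f\ge|X|\big(\tau-c|X|+\tfrac12k(1+k)X^2\big).\tag{21}$$

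Both quadratic factors have discriminant $c^2-2k(1+k)\tau$.

In case (a) the discriminant vanishes, so $z^*=0$. The stated bound follows from (19) and $c=(1+k)e\sqrt\tau$. With Theorem 2.4, it proves (2) for $e<1$. The case $e=1$ follows since $G_1\ge G_e$ for all $e<1$.

In case (b), (20) and (21) give

$$f\ge\tfrac12k|X|^3-cX^2\ge-\frac{16c^3}{27k^2}.$$

As $c\downarrow0$ with $k$ fixed, we have $\lambda\to2+2k$ and $\varepsilon=O(c^3)$, while the gap is at least $(1-o(1))c$. □

**Remark 3.1** In case (a) the multipliers are unique, and the Hessian of the Lagrangian at $\bar x$ is

$$\begin{bmatrix}-2c&-k^2\\-k^2&0\end{bmatrix}.$$

It has an eigenvalue below $-k^2$, however small $\theta$ is. Thus the gap tends to zero with the angle, but the Hessian at the minimizer need not approach the psd cone.

### 3.2 Stronger relaxations

The SOC-RLT constraints [BA13] linearize the products

$$(1-g^\top x)\big(1-h^\top(A^\top x-a)\big)\ge0,\qquad\|g\|=\|h\|=1 .$$

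The Kronecker constraint [Ans17] linearizes

$$\mathcal A(x)\otimes\mathcal A(A^\top x-a)\succeq0,\qquad\text{where }\ \mathcal A(x)=\begin{bmatrix}1&x^\top\\x&I\end{bmatrix}.$$

It implies the SOC-RLT constraints, as one sees by testing it on $(1,-g)\otimes(1,-h)$. Let $z_K^*\ge z_D^*$ be the value of the semidefinite relaxation with all these constraints added. For (18), we take $A$ symmetric and positive definite.

**Theorem 3.2** *There is $k_0\in(0,1)$ such that every instance (18) with $k=k_0$ and $0\le\tau\le k_0$ has $z_K^*\le-c/2$. Hence the exponents $1/2$ and $1/3$ remain optimal when $z_D^*$ is replaced by $z_K^*$.*

**Proof.** Let $x$ be uniformly distributed on the unit circle. Then $\mathbb E\,r=\mathbb E\,s=0$ and $\mathbb E\,f=-c/2$. So its moments $(0,I/2)$ are feasible for the semidefinite relaxation, with value $-c/2$.

As $(k,\tau)\to(0,0)$, we have $(A,a)\to(I,0)$. The linearized Kronecker matrix at these moments therefore tends to

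$$\mathbb E\,[\mathcal A(x)\otimes\mathcal A(x)]=I_9+\tfrac12(E_1\otimes E_1+E_2\otimes E_2),$$

where $E_i=e_0e_i^\top+e_ie_0^\top$ and $e_0,e_1,e_2$ is the standard basis of $\mathbb R^3$. For $i=1,2$, the matrix in parentheses exchanges $e_0\otimes e_i$ with $e_i\otimes e_0$ and maps $e_i\otimes e_i$ to $e_0\otimes e_0$. It maps $e_0\otimes e_0$ to $e_1\otimes e_1+e_2\otimes e_2$ and annihilates the other two basis vectors. Its eigenvalues are thus $0$, $\pm1$ and $\pm\sqrt2$.

The limit is positive definite, so the Kronecker constraint holds for all small $k$ and $\tau$. The last assertion follows from the estimates of $z^*$ in Theorem 3.1. □

We make no claim about the other strengthenings in [YB16, Bur23, BA26].

## 4 Summary: a hierarchy of gaps

Table 1 collects the results. Near degeneracy, the copositivity condition reaches only gaps of order at most $\lambda\theta^2$, while gaps of order $\lambda\sqrt\theta$ already occur in the plane. Higher dimensions and ill-conditioned ellipsoids do not increase this order.

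| Assumption on $\bar x\in B$ | Quantity | Worst case |
|---|---|---|
| global minimizer, $\theta=0$ | $(z^*-z_D^*)/\lambda$ | $0$ [BO15] |
| KKT point, Hessian $\Gamma(\bar x)$-copositive | $(z^*-z_D^*)/\lambda$ | at most $2\sin^2\theta$ |
| global minimizer, eccentricity at most $e$ | $(z^*-z_D^*)/\lambda$ | $(e/2+o(1))\sqrt\theta$ |
| global minimizer | $(z^*-z_K^*)/\lambda$ | of order $\sqrt\theta$ |
| $\varepsilon$-optimal KKT point, $\theta=0$ | either quantity | of order $(\varepsilon/\lambda)^{1/3}$ |

Table 1: Worst-case gaps over all dimensions, for small $\theta$ and small $\varepsilon/\lambda$.
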